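# Memory–Accuracy Trade-offs for Deterministic, Model-Free Rounding of Relaxed Policies with Discrete Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise policy gradients can be used with discrete actions by relaxing the dynamics to their average under a stochastic policy. The relaxed solution must then be rounded to something the real system can execute. We study the accuracy of this step for noiseless systems with $K$ actions, run for unit time with step $\delta$. The dynamics have $s$ bounded derivatives and the policy has $s+1$. The rounded controller is deterministic, sees the time and the exact state, has $m$ memory states, and is chosen without knowing the dynamics. We prove that its worst-case trajectory error is at least of order
$$\delta+\big(\delta/m^{1/(K-1)}\big)^{(s+1)/(s+2)}.$$
For $s=1$, we match this bound up to a constant for every $m$. The optimal memoryless rate is then $\delta^{2/3}$, and first-order accuracy takes $\frac{K-1}{2}\log_2(1/\delta)+O(1)$ bits. For $s\ge2$, we match it up to logarithmic factors, provided that $m$ is at least polylogarithmic in $1/\delta$ and the action probabilities are bounded away from zero.

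## 1 Introduction

Differentiating through the dynamics is an effective way to optimize policies in continuous control (Heess et al. 2015). Levy and Ermon (2018) bring this approach to discrete actions by replacing the next state with its expectation under a stochastic policy. They optimize under these relaxed dynamics and recover a deterministic policy with a rounding map, which sets a stochasticity parameter to zero and does not consult the dynamics.

Their guarantees, however, do not quantify the cost of rounding for discrete actions. Their approximation bound (their Theorem 1) needs continuous actions, and their small-step limit (their Proposition 2) has no rate. Some care is needed here. With velocities $\pm1$ and a uniform policy, the relaxed state stands still, whereas committing to either action gives error $1$. Sampling the actions gives error of order $\delta^{1/2}$. Keeping a running total of the action probabilities gives order $\delta$, but requires memory.

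In this work, we determine how far the approximation guarantee can be taken by any deterministic rounding that does not know the dynamics. We use the smoothness assumptions of the abstract and allow the rounded policy to depend on time. Write $T=1/\delta$, $\mu=m^{1/(K-1)}$ and $\gamma=\frac{s+1}{s+2}$. We make three contributions:

- We prove that every $m$-state controller has worst-case error $\Omega(\delta+(\delta/\mu)^\gamma)$. For $\mu\le T$, the second term is also lost in terminal reward, even when the reward is known and the relaxed policy is optimal.
- For $s=1$, we attain this bound for every $m$ with an explicit dither. Taking $m=1$ gives a deterministic memoryless policy with error $O(\delta^{2/3})$.
- For every $s$, when the action probabilities are bounded below, we attain it up to logarithmic factors using $O(\log\log T)$ additional bits. Error $O(\delta\log T)$ therefore takes $\frac{K-1}{s+1}\log_2T\pm O(\log\log T)$ bits.

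## 2 Related Work

Relaxed policies are usually executed by independent sampling. Munos (2006) proves convergence as $\delta\to0$. For diffusions with uncontrolled volatility, Carmona and Laurière (2025) prove strong convergence, and Jia, Ouyang and Zhang (2025) obtain pathwise order $1/2$. We treat only noiseless dynamics, and optimize over the method of execution.

In mixed-integer optimal control, sum-up rounding has error $O(\delta)$ (Sager, Bock and Diehl 2012). It is the closest earlier upper bound. Storing its accumulators at resolution $\delta$ takes $(K-1)\log_2T+O(1)$ bits. We reduce the leading term by a factor $s+1$, at the price of a logarithm in the error when $s\ge2$, and show that this factor is optimal. Lower bounds are known for coarse quantization of bandlimited signals (Krahmer and Ward 2010) and for finite-memory control under partial observation (Kutay, Eryilmaz and Shroff 2026). These concern different problems from ours.

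Our proofs borrow several ideas. The lower bound is a reduction from approximate counting. Its combinatorial core, Lemma 7, is the potential argument of Wang (2024), which builds on Ajtai et al. (2022). Hiding many small bumps in a smooth curve follows Schmidt (1975). The exponent $2/3$ is familiar from his work and from later bounds on the discrepancy of convex sets (Beck 1988; Brandolini et al. 2015). Dither is classical in control (Zames and Shneydor 1976), and we analyze ours by van der Corput's method. Our second controller uses the expansion of Magnus (1935), together with Chinese remaindering as in small-space arithmetic (Hesse, Allender and Barrington 2002).

## 3 Background

We first define the relaxed dynamics, and then recall why tracking them reduces to balancing action counts.

**Notations and definitions.** States lie in Euclidean $\mathbf R^d$ and actions in $\{1,\dots,K\}$, with $K\ge2$. We write $f_a=f(\cdot,a)$, $\pi_a=\pi(a|\cdot)$ and $\pi=(\pi_1,\dots,\pi_K)$. Let $\|\varphi\|_{C^j}$ be the largest supremum of the operator norms of the derivatives of $\varphi$ of orders $0,\dots,j$. For an integer $s\ge1$, the pair $(f,\pi)$ is *$s$-smooth with bound $B$* if $f_a\in C^s$, $\pi_a\in C^{s+1}$, and
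$$\|f_a\|_{C^s}\le B,\qquad \|\pi_a\|_{C^{s+1}}\le B\qquad\text{for all }a.$$
Positive constants $c,C$ may change between occurrences. They depend only on $K,s,B$ and, where one is assumed, a lower bound $\pi_{\min}$ on the probabilities. Throughout, $T=1/\delta$ is an integer larger than such a constant.

### 3.1 Relaxed Dynamics

Let $\bar f=\sum_a\pi_af_a$. The real and relaxed trajectories start at the same $x_0$ and follow
$$x_{t+1}=x_t+\delta f(x_t,a_t),\qquad \tilde x_{t+1}=\tilde x_t+\delta\bar f(\tilde x_t).$$
The *error* is $\mathrm{err}=\max_{t\le T}\|x_t-\tilde x_t\|$. It bounds the loss in every $1$-Lipschitz terminal reward.

### 3.2 Action Counts

Let $N_{t,a}$ count the plays of action $a$ before time $t$. Define the *discrepancy* $D_t=N_t-\sum_{i<t}\pi(x_i)$. The following standard estimate underlies sum-up rounding.

**Lemma 1 (Discrepancy bound).** *Let $(f,\pi)$ be $1$-smooth. For any actions, $\mathrm{err}\le C\delta\max_{t\le T}\|D_t\|_1$. Furthermore, let $t_0\le t_1\le t_0+T$, and let $y$ solve $\dot y=\bar f(y)$ with $y(t_0\delta)=x_{t_0}$. Then*
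$$\max_{t_0\le t\le t_1}\|x_t-y(t\delta)\|\le C\delta\Big(1+\max_{t_0\le t\le t_1}\|D_t-D_{t_0}\|_1\Big).$$

*Proof.* See Appendix.

## 4 Rounding the Relaxed Policy

In this section, we specify what a rounding may do and state the lower bound.

### 4.1 Controllers with Finite Memory

An *$m$-state controller* consists of an initial memory $\sigma_0\in\{1,\dots,m\}$ and arbitrary maps
$$(a_t,\sigma_{t+1})=\Phi_t(x_t,\sigma_t),\qquad \sigma_t\in\{1,\dots,m\}.$$
It may depend on $\pi$, $x_0$, the reward, $T$, $s$ and $B$, but not on $f$. We impose no continuity or computational restrictions. The case $m=1$ covers all deterministic time-dependent policies.

### 4.2 Theoretical Limits

**Theorem 2 (Rounding lower bound).** *Fix $K\ge2$ and $s\ge1$. There are a constant $B_0$ and, in dimension $2K-1$, a policy $\pi\ge e^{-2}/K$, an initial state and a $1$-Lipschitz reward $r$ with the following property. For every $m$-state controller with $\mu\le T$, there is an $f$ such that $(f,\pi)$ is $s$-smooth with bound $B_0$, the point $\tilde x_T$ maximizes $r$, and*
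$$r(x_T)\le r(\tilde x_T)-c\,(\delta/\mu)^{\gamma}.$$
*On these systems, every sequence of actions also has $\mathrm{err}\ge\delta/K$.*

*Proof.* See Appendix.

The policy is a fixed tanh layer followed by a softmax. Intuitively, the state records which actions were played, but not which were owed. A smooth bump of duration $\tau$ in the probabilities moves the relaxed state by about $\tau^{s+2}$. When this is below $\delta/\mu$, the state and the memory together cannot record it reliably. There is room for about $1/\tau$ such bumps, and their effects add up.

Hybrid methods do learn an approximate model. For the trajectory error, the lower bound survives even as the error of that model tends to zero.

**Proposition 3 (Approximate models).** *For the same policy and initial state, there are fixed dynamics $f^0$ with the following property. For every $m$-state controller with $\mu\le T$, there is an $f$, with $(f,\pi)$ $s$-smooth with bound $B_0$, such that*
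$$\max_a\|f_a-f^0_a\|_{C^0}\le C(\delta/\mu)^{s/(s+2)}\quad\text{and}\quad\mathrm{err}\ge c(\delta/\mu)^\gamma.$$

*Proof.* See Appendix.

## 5 Matching Controllers

We now give two controllers. Both see the state only through $\pi(x_t)$, so their guarantees hold in every dimension and from every initial state.

### 5.1 Chirped Dither

Fix an integer resolution $\nu\ge1$. Let $G_a=\pi_1+\dots+\pi_a$, with $G_0=0$. Let $\Lambda=\Lambda(K,B)\ge1$ bound the first two time derivatives of every $G_a$ along solutions of $\dot y=\bar f(y)$. Writing $\{\cdot\}$ for the fractional part and $\omega=(\sqrt5-1)/2$, define
$$u_t=\{\omega t+\Lambda\nu(t/T)^2\},\qquad \hat\pi_{t,a}=\frac{\lfloor\nu G_a(x_t)+u_t\rfloor-\lfloor\nu G_{a-1}(x_t)+u_t\rfloor}{\nu}.\tag{1}$$
Then $\hat\pi_t$ is a probability vector with entries in $\nu^{-1}\mathbf Z$. The controller applies sum-up rounding to it, as shown in Algorithm 1.

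**Theorem 4 (Dither bound).** *For $1\le\nu\le\sqrt T$, this controller has at most $(K(\nu-1)+1)^{K-1}$ states. For every $1$-smooth pair, $\mathrm{err}\le C(\delta/\nu)^{2/3}$.*

*Proof.* See Appendix.

The quadratic term in $u_t$ has more curvature than the unknown dynamics can cancel. This prevents the probabilities from staying in resonance with the dither.

### 5.2 Extension to Smoother Dynamics

With more smoothness, the sum of the probabilities over a long block can be reconstructed from their current derivatives. The controller then needs to commit a rounded total only once per block. However, these derivatives depend on the unknown dynamics, and they have too many digits to store.

A fixed short sequence of actions measures the quantities that determine them. By repeating the measurement, the controller evaluates the required polynomial modulo one small prime at a time, without ever storing its arguments.

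**Theorem 5 (Probing bound).** *Fix $s\ge1$ and $\pi_{\min}>0$. For every integer $1\le\nu\le T^{1/(s+1)}$, there is a controller with at most $\nu^{K-1}(\log T)^C$ states such that, for every $s$-smooth pair with $\pi\ge\pi_{\min}$,*
$$\mathrm{err}\le C\big(\delta\log T+(\delta/\nu)^\gamma\big).$$

*Proof.* See Appendix.

**Corollary 6 (Trade-off).** *Consider $s$-smooth pairs with bound $B\ge B_0$. When $s\ge2$, also require $\pi\ge\pi_{\min}$, for a fixed $0<\pi_{\min}\le e^{-2}/K$. Let $C_*$ be a sufficiently large constant.*

1. *For $s=1$ and every $m$, the optimal worst-case error is $\Theta(\delta+(\delta/\mu)^{2/3})$. The least memory guaranteeing error $C_*\delta$ is $\frac{K-1}2\log_2T\pm O(1)$ bits.*
2. *For $s\ge2$ and $m\ge(\log T)^C$, the optimal worst-case error is $\delta+(\delta/\mu)^\gamma$ up to a polylogarithmic factor. The least memory guaranteeing error $C_*\delta\log T$ is $\frac{K-1}{s+1}\log_2T\pm O(\log\log T)$ bits.*

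*Proof.* Theorem 2 gives the lower bounds, since $(\delta/\mu)^\gamma\le\delta$ when $\mu>T$. For the upper bounds, take the largest admissible $\nu$ whose controller fits in $m$ states. The bit counts follow because $(\delta/\mu)^\gamma=\delta$ at $\mu=T^{1/(s+1)}$. ∎

## 6 Practical Algorithm

Algorithm 1 takes one policy evaluation and $O(K)$ arithmetic operations per step. For $\nu=1$, the vector $b$ is always zero, and the algorithm is a deterministic function of the time and the state.

**Algorithm 1: Chirped sum-up rounding**

> **Inputs:** policy $\pi$, horizon $T$, resolution $\nu$, constant $\Lambda$.
> Initialize $b\leftarrow0\in\mathbf R^K$.
> **For** $t=0,\dots,T-1$:
> 1. Observe $x_t$ and compute $\hat\pi_t$ from (1).
> 2. Set $b\leftarrow b+\hat\pi_t$.
> 3. Play the least $a$ that maximizes $b_a$, and set $b_a\leftarrow b_a-1$.

## 7 Limitations

**Limitations on the lower bound.** It applies to deterministic controllers and worst-case dynamics. It does not cover randomized controllers or controllers tuned against the true system. With $f$ and $x_0$ known exactly, a precomputed action sequence has error $O(\delta)$.

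**Limitations on the controllers.** Both use the time index, which we do not count as memory. Both assume noiseless dynamics and exact observations. The probing controller takes high-order finite differences, so we offer it as a proof of tightness rather than a practical method. Constants depend on $K$ and $s$, and we report no experiments.

**Very small memory.** For $s\ge2$ and $m=1$, we show only that the optimal error lies between orders $\delta^\gamma$ and $\delta^{2/3}$.

## 8 Discussion

We quantified the approximation guarantee available to the relaxation of Levy and Ermon for discrete actions and small steps. Under deterministic model-free rounding, its accuracy is limited by the memory of the rounded policy, even though the state is fully observed. Smoother dynamics reduce the memory needed for nearly first-order accuracy, in proportion to $1/(s+1)$. It remains open whether the logarithm in Theorem 5, or its additional $O(\log\log T)$ bits, can be removed.

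## Appendix

### A.1 Proof of Lemma 1

Let $\Gamma=\max_{t_0\le t\le t_1}\|D_t-D_{t_0}\|_1$. For $t_0\le t\le t_1$,
$$x_t=x_{t_0}+\delta\sum_{i=t_0}^{t-1}\bar f(x_i)+\delta\sum_{i=t_0}^{t-1}\sum_a(D_{i+1}-D_i)_af_a(x_i).$$
Since $\|f_a(x_{i+1})-f_a(x_i)\|\le B^2\delta$, summation by parts bounds the last term by $(B+B^2)\delta\Gamma$. The field $\bar f$ is bounded and $C$-Lipschitz. By the discrete Gronwall inequality, $x_t$ is within $C\delta\Gamma$ of the Euler trajectory of $\bar f$ started at $x_{t_0}$. Taking $t_0=0$ gives the first claim. The Euler trajectory is within $C\delta$ of $y$, which gives the second. ∎

### A.2 Proof of Theorem 2

We include Wang's argument in the form we need. Let $e_1,\dots,e_{K-1}$ be the standard basis of $\mathbf R^{K-1}$, and set $e_K=0$.

**Lemma 7 (after Wang 2024).** *A deterministic machine reads $v\in\{0,\dots,R-1\}^{K-1}$ and then $\xi_1,\dots,\xi_J\in\{e_1,\dots,e_K\}$. Its transitions may depend on the position in the input. Suppose that at most $R^{K-1}/2$ states are reachable after each read. Then two inputs reach the same final state while their totals $v+\sum_j\xi_j$ differ by at least $J/(2K)$ in some coordinate.*

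*Proof.* Call the states reachable after $v,\xi_1,\dots,\xi_j$ layer $j$. Label each with the smallest axis-parallel box containing the partial totals that lead to it. For $v\in\{0,\dots,R-1\}^{K-1}$, let $\phi_j(v)$ be the maximum of $\sum_a(u_a-v_a)$ over boxes $[l,u]$ of layer $j$ containing $v$. Such a box exists, because $v$ followed by zeros is an input.

For every box $[l,u]$ of layer $j$ and every $a\le K$, some box of layer $j+1$ contains $[l,u]+e_a$. Taking $a=K$ shows that $\phi_{j+1}\ge\phi_j\ge0$. Suppose $v$ is not a lower corner in layer $j$. Its maximizing box then has $l_a<v_a$ for some $a<K$. The translate by $e_a$ still contains $v$, so $\phi_{j+1}(v)\ge\phi_j(v)+1$.

At most half of the points $v$ are lower corners in any layer. The average of $\phi_J$ is therefore at least $J/2$, and some final box has a side of length at least $J/(2K)$. ∎

**The policy.** Write $x=(\theta,p,z)\in\mathbf R\times\mathbf R^{K-1}\times\mathbf R^{K-1}$, and set
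$$x_0=0,\qquad r(x)=-\|z\|,\qquad \pi(x)=\mathrm{softmax}(\tanh p_1,\dots,\tanh p_{K-1},0).$$
The map $p\mapsto(\pi_a-1/K)_{a<K}$ vanishes at $0$, where its Jacobian $I/K-\mathbf 1\mathbf 1^\top/K^2$ is invertible. It thus has a smooth inverse $\Xi$ on a closed ball around $0$, with $\Xi(0)=0$.

**Bumps.** Fix a smooth $\beta\ge0$, supported in $(0,1)$, with $\beta\ge1$ on $[1/4,3/4]$. For integers $t_0$ and $4\le n\le T$, let
$$\beta_{t_0,n}(\theta)=\frac{\beta((\theta T-t_0)/n)}{\delta\sum_{i=0}^{n-1}\beta(i/n)}.$$
This function is supported in $(t_0\delta,(t_0+n)\delta)$. It satisfies $\delta\sum_t\beta_{t_0,n}(t\delta)=1$ and $\|\beta_{t_0,n}\|_{C^j}\le C(n\delta)^{-j-1}$ for $j\le s+1$.

We will choose an integer $R$ and a number $h$ with $cT^{-2}\le h\le T^{-1}$ and $Rh\le c_0$, for a small constant $c_0$. Set
$$n_0=\lfloor T/4\rfloor,\qquad n=\lceil Th^{1/(s+2)}\rceil,\qquad J=\lfloor n_0/n\rfloor,\qquad t_j=n_0+jn.$$
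For large $T$, we have $n\ge4$, $t_J\le T/2$, and
$$h^\gamma/10\le Jh\le h^\gamma.\tag{2}$$
To an input of Lemma 7, with total $\Sigma$, associate
$$g=hv\,\beta_{0,n_0}+h\sum_{j=1}^J\xi_j\,\beta_{t_{j-1},n},\qquad p^*=\Xi\circ g.$$
The supports are disjoint, so $\|g\|_{C^0}\le C(c_0+h^\gamma)$ and $\|g\|_{C^{s+1}}\le C$. For small $c_0$, the path $p^*$ is therefore well defined, with $\|p^*\|_{C^{s+1}}\le C$.

**The dynamics.** Fix a smooth $\zeta$ equal to $1$ for $\theta\le1/2$ and to $0$ for $\theta\ge3/4$. Define
$$f(x,a)=\Big(1,\ \frac{p^*(\theta+\delta)-p^*(\theta)}\delta,\ \zeta(\theta)e_a-\beta_{T-n_0,n_0}(\theta)\,z^*\Big),\qquad z^*=\frac\delta K\sum_{t<T}\zeta(t\delta)\mathbf 1+h\Sigma.$$
The middle component is an average of translates of $(p^*)'$, and $z^*$ is bounded. Hence $(f,\pi)$ is $s$-smooth with a bound $B_0(K,s)$.

Both trajectories have $\theta_t=t\delta$ and $p_t=p^*(t\delta)$. Along them, $\pi_a=1/K+g_a(t\delta)$ for $a<K$. Summing over $t$ gives $\tilde z_T=0$, so $\tilde x_T$ maximizes $r$. Also, $z_1-\tilde z_1=\delta(e_{a_0}-\mathbf 1/K)$, which gives $\mathrm{err}\ge\delta/K$.

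**The collision.** Call $(z_{t_j},\sigma_{t_j})$ the $j$-th configuration. The zeroth is determined by $v$, and the $j$-th is determined by the previous one and $\xi_j$. Since $z_{t_j}\in\delta\{0,\dots,T\}^{K-1}$, each layer has at most $(\mu(T+1))^{K-1}$ configurations.

Take $R=\lceil2\mu(T+1)\rceil$ and $h=c_0/R$. Lemma 7 gives two inputs with the same $J$-th configuration and $\|\Sigma-\Sigma'\|\ge J/(2K)$. Their states and actions agree from time $t_J$ through time $T-n_0$, after which actions have no effect. Thus $z_T-z_T'=-h(\Sigma-\Sigma')$. By (2), one of the two runs has
$$\|z_T\|\ge \frac{Jh}{4K}\ge c(\delta/\mu)^\gamma.\qquad∎$$

### A.3 Proof of Proposition 3

Use the same construction with the last component of $f$ replaced by $e_a$. Let $f^0(x,a)=(1,0,e_a)$, $h=\delta/(16\mu)$ and $R=J$. By (2), $Rh\le c_0$ for large $T$, and
$$\|f_a-f_a^0\|_{C^0}\le C\|g'\|_{C^0}\le Ch^{s/(s+2)}.$$
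It suffices to find an input with $\mathrm{err}\ge Jh/(4K)$. If $\mu>J/4$, then $Jh<\delta/4$, and the bound $\mathrm{err}\ge\delta/K$ is enough. We may therefore assume that $\mu\le J/4$, and also that $\mathrm{err}\le Jh$ on all inputs.

Each coordinate of $\tilde z_{t_j}$ lies in $t_j\delta/K+[0,2Jh]$. Each coordinate of $z_{t_j}$ is then a multiple of $\delta$ in a fixed interval of length $4Jh$. The number of configurations in a layer is at most
$$m(4Jh/\delta+1)^{K-1}=(J/4+\mu)^{K-1}\le R^{K-1}/2.$$
Lemma 7 gives two runs with the same $z_{t_J}$ whose values of $\tilde z_{t_J}$ are at least $Jh/(2K)$ apart. One of them has the required error. ∎

### A.4 Proof of Theorem 4

Write $\psi(x)=\{x\}-1/2$, and let $\langle x\rangle$ be the distance from $x$ to $\mathbf Z$. For an interval $I\subset[0,T]$ and a real $g\in C^2(I)$, let $S(g)=\sum_{t\in I}e^{2\pi i g(t)}$, where sums run over integers. We use three classical estimates with absolute constants (see Graham and Kolesnik 1991).

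- *Erdős–Turán:* for $H\ge1$, $\ |\sum_{t\in I}\psi(g(t))|\le CT/H+C\sum_{1\le k\le H}|S(kg)|/k$.
- *Kusmin–Landau:* if $g'$ is monotone and $\langle g'\rangle\ge\lambda>0$, then $|S(g)|\le C/\lambda$.
- *Van der Corput:* if $0<\lambda\le g''\le3\lambda$, then $|S(g)|\le C(T\lambda^{1/2}+\lambda^{-1/2})$.

**Lemma 8.** *Let $1\le\nu\le\sqrt T$, and let $h\in C^2(\delta I)$ satisfy $|h'|,|h''|\le\Lambda$. Then*
$$\Big|\sum_{t\in I}\big(\lfloor\nu h(t\delta)+u_t\rfloor-\nu h(t\delta)\big)\Big|\le C(\nu T)^{1/3}.$$

*Proof.* Let $g_h(t)=\omega t+\Lambda\nu(t/T)^2+\nu h(t/T)$. The summand equals $\psi(g_0(t))-\psi(g_h(t))$. Since $h=0$ is allowed, it suffices to bound $\sum\psi(g(t))$ for $g=g_h$. With $\lambda=\Lambda\nu/T^2$ and $w=3T\lambda$,
$$\lambda\le g''\le3\lambda,\qquad|g'-\omega|\le w.$$
Take $H=T^{2/3}\nu^{-1/3}$. For $k\le H$, we have $kT\lambda\le\Lambda(\nu^2/T)^{1/3}\le\Lambda$. Van der Corput's estimate thus gives $|S(kg)|\le C(k\lambda)^{-1/2}$.

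Consider the frequencies $k\le H$ in a dyadic range $[Y,2Y)$. The number $\omega$ satisfies $\langle k\omega\rangle\ge1/(3k)$ for all $k\ge1$. The points $k\omega$ with $0\le k<2Y$ are therefore $1/(6Y)$-separated modulo one. For each $z>0$, at most $12Yz$ frequencies in the range have $\langle k\omega\rangle\le z$.

The frequencies with $\langle k\omega\rangle\le4Yw$ contribute to $\sum|S(kg)|/k$ at most
$$CY^2w\cdot Y^{-1}(Y\lambda)^{-1/2}\le C(Y\nu)^{1/2}.$$
For the others, $\langle kg'\rangle\ge\langle k\omega\rangle/2$. The $j$-th smallest value of $\langle k\omega\rangle$ in the range is at least $j/(12Y)$, so by Kusmin–Landau they contribute at most $C\log(2Y)$.

Summing over dyadic $Y\le H$ and applying Erdős–Turán gives
$$C\big(T/H+(H\nu)^{1/2}+\log^2T\big)\le C(\nu T)^{1/3}.\qquad∎$$

**Memory.** Between steps, the entries of $b$ lie in $\nu^{-1}\mathbf Z$ and sum to zero. The entry that is decremented is at least $1/K$ beforehand, so all entries stay above $-1$. Hence each $\nu b_a$ is an integer between $-(\nu-1)$ and $(K-1)(\nu-1)$. The first $K-1$ entries determine $b$, which gives the stated count.

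**Error.** Let $b_t$ be the value of $b$ before step $t$. Then
$$D_t=\sum_{i<t}(\hat\pi_i-\pi(x_i))-b_t,\qquad\|b_t\|_1\le2K.$$
Fix a window $[t_0,t_1]\subset[0,T]$ of length at most $\eta T$, and let $\Gamma=\max_{t_0\le t\le t_1}\|D_t-D_{t_0}\|_1$. Let $y$ be as in Lemma 1 and set $h=G_a\circ y$. On the window,
$$|G_a(x_t)-h(t\delta)|\le\epsilon:=C\delta(\Gamma+1).$$
The floor function is monotone. Applying Lemma 8 to $h+\epsilon$ and $h-\epsilon$ therefore gives, for $t_0\le t\le t_1$,
$$\Big|\sum_{i=t_0}^{t-1}\Big(\frac{\lfloor\nu G_a(x_i)+u_i\rfloor}\nu-G_a(x_i)\Big)\Big|\le CT^{1/3}\nu^{-2/3}+2\epsilon\eta T.$$
Since $T^{1/3}\nu^{-2/3}\ge1$, it follows that $\Gamma\le CT^{1/3}\nu^{-2/3}+C'\eta(\Gamma+1)$, where $C'\ge1$ does not depend on $\eta$. Choose $\eta=1/(2C')$ and absorb the last term. A bounded number of windows cover $[0,T]$, so $\max_t\|D_t\|_1\le CT^{1/3}\nu^{-2/3}$. Lemma 1 completes the proof. ∎

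### A.5 Proof of Theorem 5

Let $L_a\varphi=\nabla\varphi\cdot f_a$. For a word $w=w_1\cdots w_j$ of actions, let $L_w=L_{w_1}\cdots L_{w_j}$, with the empty word giving the identity. Define
$$\mathcal J(x)=\big(L_w\pi_a(x)\big)_{|w|\le s,\ a\le K}.$$
This vector has a constant number of entries, each bounded by $C$ and $C$-Lipschitz. We first measure it, then compute with it, and finally build the controller.

**Lemma 9 (Probe).** *There are a word $u$ of length $\ell_0=\ell_0(K,s)$ and matrices $A_0,\dots,A_{\ell_0-1}$, depending only on $K,s,\delta$, such that playing $u$ from time $t$ gives*
$$\Big\|\sum_{i<\ell_0}A_i\,\pi(x_{t+i})-\mathcal J(x_t)\Big\|_\infty\le C\delta.$$

*Proof.* Consider real polynomials in noncommuting variables $X_1,\dots,X_K$, modulo terms of degree above $s$. They form a finite-dimensional algebra. The products $g_u=(1+X_{u_1})\cdots(1+X_{u_{|u|}})$, including the empty product, span it. Each is invertible, so for a fixed $u$ the elements $g_ug_v$ also span it.

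If the products for the prefixes of $u$ span a proper subspace, we can therefore extend $u$ to enlarge that subspace. Repeating this and appending one more letter gives a word whose proper prefixes span the algebra. For each $|w|\le s$, we obtain a polynomial identity
$$X_w=\sum_{i<\ell_0}c_{w,i}\,g_{u_1\cdots u_i}+(\text{terms of degree at least }s+1).\tag{3}$$

Define $\Delta_a\varphi(x)=[\varphi(x+\delta f_a(x))-\varphi(x)]/\delta$, with $\Delta_w$ the corresponding composition. Substituting $X_a=\delta\Delta_a$ in $g_{u_1\cdots u_i}$, applying the result to $\pi$ and evaluating at $x_t$ gives exactly $\pi(x_{t+i})$. Taylor's formula with integral remainder gives
$$\|\Delta_a\varphi\|_{C^j}+\|L_a\varphi\|_{C^j}\le C\|\varphi\|_{C^{j+1}}\quad(j\le s),$$
$$\|(\Delta_a-L_a)\varphi\|_{C^j}\le C\delta\|\varphi\|_{C^{j+2}}\quad(j\le s-1).$$
Thus $\Delta_w\pi$ is bounded for $|w|=s+1$. By telescoping, $\Delta_w\pi=L_w\pi+O(\delta)$ for $|w|\le s$. Since $\delta\Delta_a$ at most doubles the supremum norm, the remainder in (3), applied to $\pi$, is $O(\delta^{s+1})$. Dividing by $\delta^{|w|}$ proves the claim. ∎

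Set $k=\lceil(s+3)\log_2T\rceil$ and $\ell_1=(k+1)\ell_0$.

**Lemma 10 (Evaluation in small memory).** *Let $n,M\le T$ be positive integers. Let $P$ be a vector of $K-1$ polynomials of degree at most $s+1$, with coefficients bounded by $Cn$. There is a procedure with $(\log T)^C$ states that, started at time $t$, runs for $\ell_1$ steps and emits $k$ vectors in succession. Their sum is congruent modulo $M$ to a vector $\hat P$ satisfying*
$$\|\hat P-P(\mathcal J(x_t))\|_\infty\le Cn\delta\log T.$$

*Proof.* Play $k+1$ probes, numbered $0,\dots,k$. The state moves by $O(\delta\log T)$ in total, so each probe estimates $\mathcal J(x_t)$ within $C\delta\log T$. Choose a scale $A=cT/\log T$ such that $A$ times this error is at most $1/20$.

Multiply the estimate from probe $i$ by $A$, and round each of its $\ell_0$ summands to the grid $(20\ell_0)^{-1}\mathbf Z$. Call the result $U_i$. Then $\|U_i-A\mathcal J(x_t)\|_\infty\le1/10$. For any positive integer $q$, the value $U_i\bmod q$ can be accumulated with $20\ell_0q$ states per coordinate.

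Put $Z=\lfloor U_0\rfloor$. The procedure stores only $U_0-Z=U_0\bmod1$. Let $q_1,\dots,q_k$ be the first $k$ primes, so that $q_k=O(k\log k)$. During probe $i\ge1$, it accumulates $U_i\bmod q_i$, reusing the same memory each time. Since $U_i-(U_0-Z)$ is within $1/5$ of $Z$, rounding recovers $Z\bmod q_i$.

Let $Q=q_1\cdots q_k\ge T^{s+3}$. Regard $(Q/M)P(Z/A)$ as a vector of polynomials in $Z$, and round its coefficients to integers to obtain $Y$. Set $\hat P=MY(Z)/Q$. Since $\|Z\|_\infty\le CT$ and $\|Z/A-\mathcal J(x_t)\|_\infty\le2/A$,
$$\|\hat P-P(\mathcal J(x_t))\|_\infty\le CMT^{s+1}/Q+Cn/A\le Cn\delta\log T.$$
By the Chinese remainder theorem, there are integers $c_i$ with $1/Q\equiv\sum_ic_i/q_i\pmod1$. Hence
$$\hat P\equiv\sum_{i=1}^kM\{c_iY(Z)/q_i\}\pmod M.$$
The $i$-th term depends only on $Z\bmod q_i$, and is emitted at the end of probe $i$. ∎

**Rounds and blocks.** Set $\ell=\lceil2\ell_1/\pi_{\min}\rceil$, $M=\ell+1$ and $\tau=(\nu T)^{-1/(s+2)}$. Then $\ell=\Theta(\log T)$, $\tau T\ge\sqrt T$ and $\tau\log T\le1$. Divide time into rounds of $\ell$ steps. Group these into blocks of $n$ steps, where $n$ is a multiple of $\ell$ in $[\tau T/2,\tau T]$. For the analysis, let the final block run past $T$.

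Let $\bar L=\sum_a\pi_aL_a$. By the product rule, for $j\le s$, the function $\bar L^j\pi_a$ is a polynomial in $\mathcal J$ of degree at most $j+1$, whose coefficients do not depend on $f$ or $\pi$. For the round starting at $t$, in the block starting at $t_0$, define $P$ by
$$P_a(\mathcal J(x))=\sum_{i=t_0}^{t+\ell-1}\sum_{j=0}^s\frac{((i-t)\delta)^j}{j!}\,\bar L^j\pi_a(x),\qquad a<K.$$
Its coefficients are bounded by $Cn$, so Lemma 10 applies.

Suppose that $\|D_i-D_{t_0}\|_1\le3\ell$ for $t_0\le i\le t+\ell$. By Lemma 1, these states $x_i$ are within $C\delta\log T$ of $y(i\delta)$. The $j$-th derivative of $\pi_a\circ y$ is $(\bar L^j\pi_a)\circ y$, and $\bar L^j\pi_a$ is Lipschitz for $j\le s$ and bounded for $j=s+1$. Taylor expansion at $t\delta$ and Lemma 10 give
$$\Big|\hat P_a-\sum_{i=t_0}^{t+\ell-1}\pi_a(x_i)\Big|\le Cn(\tau^{s+1}+\delta\log T)\le C_0\Big(\frac1\nu+\tau\log T\Big)\le2C_0.\tag{4}$$

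**The controller.** It keeps three vectors of length $K-1$, all modulo $M$ and initially zero:

- the counts $N_{t,a}$ for $a<K$;
- a register $V$ on the grid $(k\nu)^{-1}\mathbf Z$;
- a register $W$ on the grid $k^{-1}\mathbf Z$, reset to zero at the start of each round.

Each round begins with the procedure of Lemma 10. In the last round of a block, the emitted vectors are rounded down to the grid of $V$ and added to $V$. In other rounds, they are rounded down to the grid of $W$ and added to $W$. At each remaining step, the controller plays the least $a<K$ whose count differs from $\lfloor V_a+W_a\rfloor$ modulo $M$. If there is none, it plays $K$. The total number of states is at most $\nu^{K-1}(\log T)^C$.

To analyze it, we define unreduced values, starting with $\bar V_0=0$. Suppose that $V\equiv\bar V_j$ at the start of block $j$. After the probes of a round in that block, $V+W\equiv E\pmod M$, where
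$$E=\bar V_j+\hat P-(\text{total rounding in this round}).$$
The rounding is at most $1$ per coordinate, and at most $1/\nu$ in the last round. We let $\bar V_{j+1}$ be the value of $E$ in that last round.

**Correctness.** Put $C_1=2K(2C_0+3)$. We prove by induction on rounds that
$$N_{t+\ell,a}=\lfloor E_a\rfloor\quad(a<K),\qquad\|D_{t+\ell}-D_{t_0}\|_1\le C_1.\tag{5}$$
Assume (5) for all earlier rounds. In particular, $N_{t_0,a}=\lfloor\bar V_{j,a}\rfloor$. The discrepancy changes by at most $2$ per step in the $1$-norm, and $C_1\le\ell$ for large $T$. The hypothesis of (4) therefore holds whatever is played after the probes, and
$$\Big|\lfloor E_a\rfloor-N_{t_0,a}-\sum_{i=t_0}^{t+\ell-1}\pi_a(x_i)\Big|\le2C_0+3.\tag{6}$$

The numbers of plays required in this round are $n_a=\lfloor E_a\rfloor-N_{t,a}$ for $a<K$, and $n_K=\ell-\sum_{a<K}n_a$. By (6) and $\|D_t-D_{t_0}\|_1\le C_1$, for every $a\le K$ and large $T$,
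$$n_a\ge\sum_{i=t}^{t+\ell-1}\pi_a(x_i)-C\ge2\ell_1-C\ge\ell_1.$$
The probes use each action at most $\ell_1$ times. The numbers of plays still required are thus nonnegative, smaller than $M$, and add up to the remaining length of the round. The controller makes exactly these plays, which proves the first part of (5). The second part follows from (6), because the coordinates of $D$ sum to zero.

**Error.** By (4), each completed block changes $\bar V_{j,a}-\sum_{i<jn}\pi_a(x_i)$ by at most $C(1/\nu+\tau\log T)$. At most $2/\tau$ blocks are completed by time $T$. Together with (5), this gives
$$\max_{t\le T}\|D_t\|_1\le C\Big(\frac1{\nu\tau}+\log T\Big).$$
Finally, $\delta/(\nu\tau)=(\delta/\nu)^\gamma$, and Lemma 1 completes the proof. ∎
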